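# Representing Arbitrary First-Order Causal Theories by Logic Programs with Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferraris, Lee, Lierler, Lifschitz and Yang embedded first-order causal theories into logic programming under two restrictions: heads of rules are clauses or equivalences between literals, and only predicate symbols are explainable. We remove both. Every first-order causal theory can be translated, rule by rule, into a sentence whose stable models are the models of the theory, extended by one explicitly defined predicate for each explainable symbol. With a second predicate for each symbol, the sentence can be made a logic program, provided that quantifiers are allowed inside rules. No rule-by-rule translation of all theories into logic programs can manage with the first group of predicates alone. Using further predicates, the quantifiers inside rules can be eliminated over finite universes with a successor relation. Over infinite universes this is in general impossible.

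## 1 Introduction

The causal logic of McCain and Turner (1997) describes the effects of actions by rules $F\Leftarrow G$, which assert that the head $F$ has a cause whenever the body $G$ holds. It underlies the action language $\mathcal C+$ (Giunchiglia et al. 2004). In its first-order version (Lifschitz 1997), heads and bodies are arbitrary formulas. The *explainable* symbols, whose values require causes, may be predicates or functions.

One way to reason about such a theory is to convert it into a logic program. McCain (1997) did this for definite propositional theories, and Ferraris (2007) for arbitrary theories without variables. Ferraris et al. (2012) treated first-order theories $T$ in which all explainable symbols are predicates and every head is a clause or an equivalence between two literals. Their program $\mathrm{Tr}[T]$ contains a new predicate $\widehat p$ for each explainable $p$. Their soundness theorem says that

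$$\mathrm{SM}[\mathrm{Tr}[T]]\ \text{ is equivalent to }\ T\land CC, \tag{1}$$

where SM is the stable model operator and $CC$ defines each $\widehat p$ as the complement of $p$.

That paper ends with two open problems: heads with quantifiers, and explainable functions. Both features arise in simple action descriptions. The rule

$$\exists x(\mathit{awake}(x)\land \mathit{atdesk}(x))\Leftarrow \mathit{ring} \tag{2}$$

says that ringing a bell causes someone to be awake and at the desk. The rule

$$\exists y(\mathit{adj}(\mathit{loc}_0,y)\land \mathit{loc}_1=y)\Leftarrow \mathit{move} \tag{3}$$

describes the effect of moving on the non-Boolean fluent $\mathit{loc}_1$. Ferraris et al. suggest that positive existential quantifiers might be handled like disjunctions, and they ask how the result could be made executable.

We address these questions in four steps. First, we extend their translation so that (1) holds for **every** first-order causal theory, over all universes, still with one new predicate per explainable symbol (Theorem 1). For a class of rules that includes (3), the result is a logic program in their sense, which permits quantifiers inside rules. For rules such as (2) it contains nested implications.

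Second, one more predicate per explainable symbol removes the nested implications (Theorem 2). Each causal rule then turns into program rules of linear size.

Third, we show that a choice between these two costs is unavoidable. No translation into logic programs that treats rules separately and adds only the predicates $\widehat p$ satisfies (1) for all theories (Theorem 3).

Finally, we consider the quantifier-free rules used by answer set solvers. They suffice for every causal theory over finite universes with a successor relation (Theorem 4). Over an infinite universe, one existential head or one explainable function can make them insufficient, whatever symbols are added (Theorem 5).

Section 2 explains the idea of the translation, and Sections 3 and 4 review the two semantics. The theorems are stated in Sections 5 and 6 and proved in Sections 7 and 8.

Explainable functions have been studied by Lifschitz and Yang (2011; 2013), who replace them by predicates and extend completion to them. Bartholomew and Lee (2019, Section 7.1) relate definite causal theories with functions to functional stable models, and show that their correspondence fails for nondefinite theories. The closest work on arbitrary quantifiers concerns embeddings of circumscription into the stable model semantics (Zhang et al. 2011; Wan et al. 2014). Theorems 2 and 4 adapt known techniques, which are credited below. We know of no earlier counterpart of Theorem 1 for unrestricted first-order causal theories, or of Theorem 3.

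## 2 The Clausal Translation Revisited

To refute a candidate model $I$ of a causal theory, we exhibit a second interpretation $J$ that satisfies everything caused in $I$. To refute the stability of $I$, we exhibit a proper subset $H$ of its atoms. The two refutations can be matched by letting $H$ consist of the literals common to $I$ and $J$, with $\neg p$ written as $\widehat p$.

For instance, the theory

$$p\lor q\Leftarrow\top,\qquad p\leftrightarrow\neg q\Leftarrow\top$$

has no models, because its heads have two solutions. Ferraris et al. translate the first rule, up to a trivial simplification, as

$$(\widehat p\lor\neg\widehat p)\land(\widehat q\lor\neg\widehat q)\to p\lor q. \tag{4}$$

The candidate $I=\{p,\widehat q\}$ is refuted by $H=\emptyset$. The loss of $\widehat q$ falsifies the antecedent of (4), and it signals that $q$ has become true in $J$.

To handle an arbitrary head, we would like to translate each literal where it stands, as in

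$$(\widehat p\lor\neg\widehat p\to p)\lor(\widehat q\lor\neg\widehat q\to q).$$

This is unsound. An implication can be satisfied by $H$ only if it is also true in $I$, and the second implication is false in $I$. So $I$ becomes stable.

The remedy is to detect the loss of $\widehat q$ by the implication $q\lor\widehat q\to\mathit{All}$, where $\mathit{All}$ is $(p\lor\widehat p)\land(q\lor\widehat q)$. This consequent is true in $I$ and false in every proper subset of $I$. It therefore acts as falsity in exactly the cases that the stability test examines. The use of a formula in place of falsity is familiar from Friedman's translation (1978). It is also related to the saturation method of Eiter and Gottlob (1995).

## 3 Review: First-Order Causal Theories

Formulas are built using equality, the connectives $\top,\bot,\neg,\land,\lor,\to$ and both quantifiers. The symbols $\leftrightarrow$ and $\ne$ are abbreviations, and $\widetilde\forall$ denotes universal closure.

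A *causal theory* $T$ (Lifschitz 1997) consists of a finite list $\mathbf c$ of explainable predicate and function constants and a finite set of rules $F\Leftarrow G$. Constants of arity 0 are allowed in $\mathbf c$, but equality is not. The theory stands for a second-order sentence, whose models can be described as follows.

A *variant* of an interpretation $I$ is an interpretation $J$ with the same universe that differs from $I$ at most on $\mathbf c$. A variant $J$ *obeys* $F\Leftarrow G$ (relative to $I$) if, for all values of the free variables,

$$I\models G\quad\text{implies}\quad J\models F.$$

Then $I$ is a *model* of $T$ if $I$ obeys all rules of $T$ and no other variant of $I$ does.

Heads and bodies matter only up to classical equivalence. We may therefore assume that bodies do not contain $\to$.

**Example 1.** Let $T$ consist of rule (3), with only the object constant $\mathit{loc}_1$ explainable. An interpretation with at least two elements is a model of $T$ iff $\mathit{move}$ is true and $\mathit{loc}_1$ is the only element adjacent to $\mathit{loc}_0$.

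## 4 Review: Stable Models

We use the operator SM of Ferraris, Lee and Lifschitz (2011), in its model-theoretic form. Let $\mathbf q$ be a list of predicate constants, called *intensional*. Write $H\le I$ if $H$ is obtained from $I$ by replacing the extents of the intensional predicates with subsets. Write $H<I$ if in addition $H\ne I$.

For $H\le I$, the relation $(H,I)\models K$ is defined recursively:

- for atomic $K$, it means $H\models K$;
- $\top,\bot,\land,\lor,\forall,\exists$ are treated as in classical logic;
- $(H,I)\models\neg K$ iff $I\not\models K$;
- $(H,I)\models K\to K'$ iff $I\models K\to K'$ and, in addition, $(H,I)\not\models K$ or $(H,I)\models K'$.

An interpretation $I$ satisfies $\mathrm{SM}_{\mathbf q}[K]$, or is a *stable model* of $K$, if $I\models K$ and there is no $H<I$ with $(H,I)\models K$.

Two facts follow by induction. First, $(I,I)\models K$ iff $I\models K$. Second, formulas without $\to$ are *monotone*: if $(H,I)$ satisfies such a formula and $H\le H'\le I$, then so does $(H',I)$.

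As in Ferraris et al. (2012), a *program rule* is a sentence $\widetilde\forall(B\to C)$ in which $B$ and $C$ do not contain $\to$. An antecedent $\top$ may be omitted. A *logic program* is a finite conjunction of program rules. We call it *quantifier-free* if the formulas $B$ and $C$ contain no quantifiers.

## 5 Turning an Arbitrary Causal Theory into a Logic Program

### 5.1 Basic Literals

A term or formula is *rigid* if it contains no explainable symbols. A *basic literal* has one of the forms

$$p(\mathbf t),\qquad \neg p(\mathbf t),\qquad f(\mathbf t)=u,\qquad f(\mathbf t)\ne u,$$

where $p$ and $f$ are explainable and the terms $\mathbf t,u$ are rigid. By $\overline L$ we denote the literal complementary to $L$. A formula is *plain* if it is built from basic literals and rigid literals (including $\top,\bot$) using $\land,\lor,\forall,\exists$.

Every formula is equivalent to a plain formula of linear size. To find it, take an atom $A(f(\mathbf t))$ that is not basic, where $f$ is explainable and $\mathbf t$ is rigid, and replace it by $\exists y(f(\mathbf t)=y\land A(y))$ with a new variable $y$. Repeat this as long as possible. Then eliminate implications and push negations inward.

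For an explainable predicate $p$, let $A_p(\mathbf x)$ be the atom $p(\mathbf x)$. For an explainable function $f$, let $A_f(\mathbf x,y)$ be $f(\mathbf x)=y$. For each $c\in\mathbf c$ we introduce a predicate $\widehat c$ with the same number of arguments as $A_c$. The list $\mathbf q$ of intensional predicates consists of the explainable predicates and all the predicates $\widehat c$.

By $CC$ we denote the conjunction of the completeness constraints

$$\forall\mathbf z\,\neg(A_c(\mathbf z)\land\widehat c(\mathbf z)),\qquad \forall\mathbf z\,\neg(\neg A_c(\mathbf z)\land\neg\widehat c(\mathbf z))\qquad(c\in\mathbf c).$$

Classically, they define $\widehat c(\mathbf z)$ as $\neg A_c(\mathbf z)$. We use the abbreviations

$$\mathit{Same}_c(\mathbf z)=A_c(\mathbf z)\lor\widehat c(\mathbf z),\qquad \mathit{All}=\bigwedge_{c\in\mathbf c}\forall\mathbf z\,\mathit{Same}_c(\mathbf z).$$

By $\mathit{Fun}$ we denote the conjunction, over all explainable functions $f$, of the program rules

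$$\widetilde\forall\big(y\ne z\to \mathit{Same}_f(\mathbf x,y)\lor \mathit{Same}_f(\mathbf x,z)\big).$$

With each basic literal $L$ we associate a formula $L^+$:

$$\begin{aligned}
p(\mathbf t)^+&=p(\mathbf t), & (f(\mathbf t)=u)^+&=\forall z\,(z=u\lor\widehat f(\mathbf t,z)),\\
(\neg p(\mathbf t))^+&=\widehat p(\mathbf t), & (f(\mathbf t)\ne u)^+&=\widehat f(\mathbf t,u).
\end{aligned}$$

Here and below, the bound variable $z$ is new.

### 5.2 Translating C-, L-, S- and E-Rules

Constraints (C-rules), rules with a literal in the head (L-rules) and synonymity rules (S-rules) are translated as by Ferraris et al., except that the literals may now be any basic literals:

$$\mathrm{Tr}_c[\bot\Leftarrow G]=\widetilde\forall\neg G,\qquad \mathrm{Tr}_l[L\Leftarrow G]=\widetilde\forall(\neg\neg G\to L^+).$$

The program $\mathrm{Tr}_s[L_1\leftrightarrow L_2\Leftarrow G]$ consists of the four rules $\widetilde\forall(\neg\neg G\land M^+\to N^+)$, where $(M,N)$ is one of

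$$(L_1,L_2),\quad(L_2,L_1),\quad(\overline{L_1},\overline{L_2}),\quad(\overline{L_2},\overline{L_1}).$$

An *E-rule* has the form

$$\bigvee_{i=1}^n\exists\mathbf y_i(K_i\land L_i)\Leftarrow G,$$

where each $K_i$ is a rigid formula without $\to$ and each $L_i$ is a basic literal. The operator $\mathrm{Tr}_e$ turns it into the program rule

$$\widetilde\forall\Big(\neg\neg G\land\bigwedge_i\forall\mathbf y_i\big(\neg K_i\lor\overline{L_i}^{\,+}\lor\neg\overline{L_i}^{\,+}\big)\ \to\ \bigvee_i\exists\mathbf y_i(K_i\land L_i^+)\Big). \tag{5}$$

The quantifiers $\exists\mathbf y_i$ and the formulas $K_i$ may be absent. If they are, and no function is explainable, then we have a D-rule of Ferraris et al., and (5) is their translation of it.

**Example 1, continued.** Rule (3) is an E-rule. Its translation is

$$\begin{aligned}
\neg\neg\mathit{move}\land\forall y\big(\neg\mathit{adj}(\mathit{loc}_0,y)&\lor\widehat{\mathit{loc}_1}(y)\lor\neg\widehat{\mathit{loc}_1}(y)\big)\\
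&\to\exists y\big(\mathit{adj}(\mathit{loc}_0,y)\land\forall z(z=y\lor\widehat{\mathit{loc}_1}(z))\big).
\end{aligned}$$

### 5.3 Translating Arbitrary Rules

Let $\Delta_c(\mathbf z)$ stand for the implication $\mathit{Same}_c(\mathbf z)\to\mathit{All}$. For a plain formula $F$, we obtain $[F]$ by replacing its basic literals as follows:

$$\begin{aligned}
{[p(\mathbf t)]}&=p(\mathbf t)\lor(\neg p(\mathbf t)\land\Delta_p(\mathbf t)),\\
[\neg p(\mathbf t)]&=\widehat p(\mathbf t)\lor(\neg\widehat p(\mathbf t)\land\Delta_p(\mathbf t)),\\
[f(\mathbf t)=u]&=(f(\mathbf t)=u)^+\lor\Delta_f(\mathbf t,u),\\
[f(\mathbf t)\ne u]&=\widehat f(\mathbf t,u)\lor\exists z(z\ne u\land\Delta_f(\mathbf t,z)).
\end{aligned} \tag{6}$$

To translate an arbitrary causal rule, make its head $F$ plain and set

$$\mathrm{Tr}_a[F\Leftarrow G]=\widetilde\forall(\neg\neg G\to\neg\neg F\land[F]).$$

**Example 2.** Abbreviate the explainable predicates of rule (2) by $a$ and $d$. Its translation is

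$$\begin{aligned}
\neg\neg\mathit{ring}\to{}&\neg\neg\exists x(a(x)\land d(x))\\
&\land\exists x\big((a(x)\lor(\neg a(x)\land\Delta_a(x)))\land(d(x)\lor(\neg d(x)\land\Delta_d(x)))\big).
\end{aligned}$$

For each rule of $T$, choose any of the five operators that applies to it. The operator $\mathrm{Tr}_a$ always does. Let $\mathrm{Tr}[T]$ be the conjunction of the resulting sentences with $CC$ and $\mathit{Fun}$.

**Theorem 1.** *For every first-order causal theory $T$ and every choice of operators,*

$$\mathrm{SM}_{\mathbf q}[\mathrm{Tr}[T]]\ \textit{ is equivalent to }\ T\land CC.$$

Thus forgetting the predicates $\widehat c$ is a bijection from the stable models of $\mathrm{Tr}[T]$ to the models of $T$. If $\mathrm{Tr}_a$ is not used, then $\mathrm{Tr}[T]$ is a logic program. The soundness theorem of Ferraris et al. is the case of C-, L-, S- and D-rules without explainable functions.

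The length of $\mathrm{Tr}_a[R]$ is $O(|R|\cdot|\mathit{All}|)$, counting each variable and constant as one symbol. It is therefore linear in $|R|$ when $\mathbf c$ is fixed.

### 5.4 Eliminating Nested Implications

For each $c\in\mathbf c$, take another intensional predicate $\widetilde c$ of the same arity as $\widehat c$. Obtain $\mathrm{Tr}^\circ[T]$ from $\mathrm{Tr}[T]$ by writing $\widetilde c$ in place of $\Delta_c$ in (6) and adding, for each $c$, the rules

$$\forall\mathbf z(\mathit{Same}_c(\mathbf z)\land\widetilde c(\mathbf z)\to\mathit{All}),\qquad \forall\mathbf z(\mathit{All}\to\widetilde c(\mathbf z)). \tag{7}$$

These rules perform saturation in the sense of Eiter and Gottlob (1995). The sentence $\mathrm{Tr}^\circ[T]$ is a logic program. Each causal rule contributes a part of linear size, and the rest depends only on $\mathbf c$.

**Theorem 2.** *For every first-order causal theory $T$,*

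$$\mathrm{SM}_{\mathbf q\widetilde{\mathbf c}}[\mathrm{Tr}^\circ[T]]\ \textit{ is equivalent to }\ T\land CC\land\bigwedge_{c\in\mathbf c}\forall\mathbf z\,\widetilde c(\mathbf z).$$

In the propositional case, nested implications can be eliminated without new symbols (Cabalar and Ferraris 2007). One might hope, then, to obtain logic programs in Theorem 1 itself.

Fix $\mathbf c$. A *modular translation* consists of a sentence $\tau_0$ and a sentence $\tau[R]$ for each causal rule $R$, such that

- all nonlogical constants of $\tau_0$ belong to $\mathbf c$ or $\mathbf q$;
- all nonlogical constants of $\tau[R]$ belong to $\mathbf c$ or $\mathbf q$, or occur in $R$;
- $\mathrm{SM}_{\mathbf q}[\tau_0\land\bigwedge_{R\in T}\tau[R]]$ is equivalent to $T\land CC$ for every theory $T$ with the explainable symbols $\mathbf c$.

Theorem 1 provides such a translation. The definition places no restriction on size or computability, and does not prescribe how variants are encoded.

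**Theorem 3.** *Let $\mathbf c$ consist of two unary predicates. There is no modular translation in which every $\tau[R]$ is a logic program. This remains true if the equivalence is required only for finite interpretations.*

## 6 Programs for Answer Set Solvers

The programs above have quantifiers inside their rules. Whether these can be removed depends on the universe.

### 6.1 Finite Universes

Add three predicates $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ to the signature, neither explainable nor intensional. An interpretation is *enumerated* if its universe consists of distinct elements $a_1,\dots,a_n$ and the extents of these predicates are $\{a_1\}$, $\{(a_i,a_{i+1}):i<n\}$ and $\{a_n\}$.

**Theorem 4.** *From any first-order causal theory $T$ one can construct, in polynomial time, a quantifier-free logic program $\Pi$ with additional predicates that has the following property. An enumerated interpretation has exactly one expansion to a stable model of $\Pi$ if it is a model of $T$, and none otherwise.*

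The program does not depend on the size of the universe. The proof names subformulas, following Tseitin (1968), and evaluates quantifiers along the enumeration, following Eiter, Gottlob and Mannila (1997) and Zhang et al. (2011). We carry out both steps within causal logic.

### 6.2 Infinite Universes

Call a logic program *ordinary* if every quantifier in the antecedent or consequent of a rule lies in the scope of a negation. Quantifier-free programs are ordinary, and so are all programs produced by the translation of Ferraris et al.

In the next two examples, $e$ is a binary predicate that is not explainable.

**Example 3.** The only explainable symbol is the predicate $s$, and the rules are

$$\begin{aligned}
\exists y\,s(x,y)&\Leftarrow\top,\\
s(x,y)\leftrightarrow\neg s(y,y)&\Leftarrow e(x,y)\land x\ne y,\\
\neg s(x,y)&\Leftarrow\neg e(x,y)\land x\ne y.
\end{aligned}$$

**Example 4.** The only explainable symbol is the function $f$, and the rules are

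$$f(x)=x\lor e(x,f(x))\Leftarrow\top,\qquad f(x)=x\lor f(f(x))\ne f(x)\Leftarrow\top.$$

**Theorem 5.** *Let $T$ be the theory of Example 3 or Example 4. There is no ordinary logic program whose stable models with universe $\mathbb N$, restricted to the signature of $T$, are exactly the models of $T$ with universe $\mathbb N$. This holds for any choice of additional predicate and function constants and of intensional predicates.*

## 7 Proofs of Soundness

We begin with the case of Theorem 1 in which $\mathrm{Tr}_a$ is applied to every rule. The other operators are treated next, and then Theorems 2 and 4 are derived. Values of free variables are suppressed in the notation.

### 7.1 Leading Special Case

In Lemmas 1–3, $I$ is an interpretation satisfying $CC$. For a variant $J$ of $I$, define $H_J\le I$ as follows:

- the extent of an explainable predicate $p$ is $p^I\cap p^J$;
- the extent of $\widehat c$ consists of the tuples on which $A_c$ is false in both $I$ and $J$.

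In particular, $H_I=I$. For any $H\le I$, let $D_c(H)$ be the set of tuples $\mathbf a$ such that $(H,I)\not\models\mathit{Same}_c(\mathbf a)$.

**Lemma 1.**

(a) *$D_p(H_J)$ is the set of tuples on which $p^I$ and $p^J$ differ, and*
$$D_f(H_J)=\{(\mathbf a,b): f^J(\mathbf a)=b\ne f^I(\mathbf a)\}.$$

(b) *For $H\le I$, we have $(H,I)\models\mathit{All}$ iff $H=I$.*

(c) *The map $J\mapsto H_J$ is a bijection from the variants of $I$ to the interpretations $H\le I$ with $(H,I)\models\mathit{Fun}$.*

*Proof.* In $(H_J,I)$, the formula $\mathit{Same}_p(\mathbf a)$ says that $p(\mathbf a)$ is true in both $I$ and $J$ or false in both. The formula $\mathit{Same}_f(\mathbf a,b)$ says that $f^I(\mathbf a)=b$, or that $b$ differs from both $f^I(\mathbf a)$ and $f^J(\mathbf a)$. This gives (a).

By $CC$, exactly one disjunct of each instance of $\mathit{Same}_c$ is true in $I$. Choosing $H\le I$ therefore amounts to choosing the sets $D_c(H)$. The only restriction is that $D_f(H)$ be disjoint from the graph of $f^I$. We have $H=I$ iff all these sets are empty, which gives (b).

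The sentence $\mathit{Fun}$ is true in $I$. It holds in $(H,I)$ iff each $D_f(H)$ contains at most one tuple $(\mathbf a,b)$ for every $\mathbf a$. By (a), each family of sets meeting these conditions arises from exactly one variant. That variant reverses $p$ on $D_p(H)$, sets $f(\mathbf a)=b$ for $(\mathbf a,b)\in D_f(H)$, and agrees with $I$ elsewhere. This gives (c). ∎

**Lemma 2.** *For a basic literal $L$, we have $(H_J,I)\models L^+$ iff $L$ is true in both $I$ and $J$. In particular, $I\models L^+$ iff $I\models L$.*

*Proof.* If $L$ is $f(\mathbf t)=u$, then $L^+$ says that no element other than $u$ is the value of $f(\mathbf t)$ in $I$ or in $J$. The other three cases restate the definition of $H_J$. For the last assertion, take $J=I$. ∎

**Lemma 3.** *If $J\ne I$ and $F$ is plain, then $(H_J,I)\models[F]$ iff $J\models F$.*

*Proof.* The sentence $\mathit{All}$ is true in $I$. Hence Lemma 1(b) shows that, for every $H<I$,

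$$(H,I)\models\Delta_c(\mathbf a)\quad\text{iff}\quad\mathbf a\in D_c(H). \tag{8}$$

By Lemma 1(c), this applies to $H_J$.

Consider a basic literal $L$. The first disjunct of $[L]$ is $L^+$, which holds iff $L$ is true in both $I$ and $J$. By (8) and Lemma 1(a), the second disjunct in each of the first three lines of (6) holds iff $L$ is false in $I$ and true in $J$.

In the fourth line, the second disjunct says that $f^J(\mathbf t)$ differs from both $u$ and $f^I(\mathbf t)$. This implies $J\models L$, and it holds whenever $L$ is false in $I$ and true in $J$. In all four cases, then, $[L]$ holds iff $J\models L$.

Rigid literals have the same value in $I$, $J$ and $(H_J,I)$. The claim follows by induction on $F$. ∎

Call a sentence $K$ *faithful* to a causal rule $R$ if, for every $I$ satisfying $CC$,

1. $I\models K$ iff $I$ obeys $R$; and
2. if $I$ obeys $R$, then for every variant $J\ne I$, we have $(H_J,I)\models K$ iff $J$ obeys $R$.

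**Lemma 4.** *If $K_R$ is faithful to $R$ for each rule $R$ of $T$, then*

$$\mathrm{SM}_{\mathbf q}\Big[CC\land\mathit{Fun}\land\bigwedge_R K_R\Big]$$

*is equivalent to $T\land CC$.*

*Proof.* Both sentences entail $CC$, so let $I\models CC$. If $I$ fails to obey some rule, then both are false in $I$, by condition 1.

Otherwise $I$ satisfies the sentence in brackets. Every pair $(H,I)$ satisfies $CC$, since $CC$ consists of universally quantified negations. By Lemma 1(c) and condition 2, the interpretations $H<I$ for which $(H,I)$ satisfies the sentence in brackets are exactly the $H_J$ such that $J\ne I$ and $J$ obeys all rules. So $I$ is stable iff no such $J$ exists. ∎

**Lemma 5.** *$\mathrm{Tr}_a[R]$ is faithful to $R$.*

*Proof.* Let $R$ be $F\Leftarrow G$ with $F$ plain, and let $I\models CC$. Since $L^+$ is a disjunct of $[L]$, Lemma 2 gives $I\models L\to[L]$. Hence $I\models F\to[F]$. Thus $\mathrm{Tr}_a[R]$ has the same value in $I$ as $\widetilde\forall(G\to F)$, which is condition 1.

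Suppose that $I$ obeys $R$, and let $J\ne I$. Whenever $I\models G$, the conjunct $\neg\neg F$ holds in $(H_J,I)$. So $(H_J,I)\models\mathrm{Tr}_a[R]$ iff $(H_J,I)\models[F]$ whenever $I\models G$. Condition 2 now follows from Lemma 3. ∎

Lemmas 4 and 5 prove Theorem 1 when only $\mathrm{Tr}_a$ is used.

### 7.2 General Case

**Lemma 6.** *Each of $\mathrm{Tr}_c[R]$, $\mathrm{Tr}_l[R]$, $\mathrm{Tr}_s[R]$ and $\mathrm{Tr}_e[R]$ is faithful to $R$ whenever it is defined.*

*Proof.* Let $R$ be $F\Leftarrow G$, and let $I\models CC$. By Lemma 2, we may replace every $L^+$ by $L$ when evaluating the translation in $I$. The result is classically equivalent to $\widetilde\forall(G\to F)$. This gives condition 1.

For condition 2, suppose that $I$ obeys $R$. Values of the free variables that make $G$ false in $I$ impose no condition on either side. For a C-rule there are no other values. For the remaining types, fix values such that $I\models G$, and hence $I\models F$.

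*L-rules.* Since $I\models L$, Lemma 2 shows that $(H_J,I)\models L^+$ iff $J\models L$.

*S-rules.* The literals $L_1,L_2$ have the same value in $I$. Suppose that both are true. The two rules for their complements then have false antecedents. By Lemma 2, the other two rules say that $J\models L_1\leftrightarrow L_2$. The case when both are false is symmetric.

*E-rules.* By an *instance* we mean an index $i$ together with values of $\mathbf y_i$ satisfying the rigid formula $K_i$. By Lemma 2, the consequent of (5) holds in $(H_J,I)$ iff, for some instance, $L_i$ is true in both $I$ and $J$.

The formula $\overline{L_i}^{\,+}\lor\neg\overline{L_i}^{\,+}$ fails in $(H_J,I)$ iff $\overline{L_i}$ is true in $I$ and false in $J$. So the antecedent of (5) fails iff, for some instance, $L_i$ is false in $I$ and true in $J$.

The implication therefore holds iff $L_i$ is true in $J$ for some instance, that is, iff $J\models F$. ∎

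Theorem 1 follows from Lemmas 4–6.

### 7.3 Proof of Theorem 2

Both sides entail $CC$. Both also entail $\forall\mathbf z\,\widetilde c(\mathbf z)$ for every $c$. For the left-hand side, this follows from the second rule in (7), since $CC$ entails $\mathit{All}$. Fix an interpretation $I$ with these properties.

In $I$, both $\widetilde c$ and $\Delta_c$ are identically true, and rules (7) hold. So $I\models\mathrm{Tr}^\circ[T]$ iff $I\models\mathrm{Tr}[T]$. If both fail, then both sides of the theorem are false in $I$, by Theorem 1. Assume that both hold.

Let the subscript 0 indicate that the predicates $\widetilde c$ are dropped. By Theorem 1, it suffices to prove the equivalence of two conditions:

(i) $(H_0,I_0)\models\mathrm{Tr}[T]$ for some $H_0<I_0$;

(ii) $(H,I)\models\mathrm{Tr}^\circ[T]$ for some $H<I$.

Given (i), expand $H_0$ to $H$ by giving $\widetilde c$ the extent $D_c(H_0)$. By (8), $\widetilde c$ and $\Delta_c$ agree in $(H,I)$, as they do in $I$, so they are interchangeable. The antecedents of rules (7) fail in $(H,I)$. This gives (ii).

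Given (ii), we have $H_0<I_0$. Otherwise $\mathit{All}$ would hold in $(H,I)$, and the second rule in (7) would force $H=I$. So $\mathit{All}$ fails in $(H,I)$, and the first rule in (7) shows that the extent of $\widetilde c$ in $H$ is contained in $D_c(H_0)$.

Enlarge each of these extents to $D_c(H_0)$. In the rules other than (7), the predicates $\widetilde c$ occur only in consequents, so these rules remain satisfied by monotonicity. Now $\widetilde c$ and $\Delta_c$ are again interchangeable, and (i) follows. ∎

### 7.4 Proof of Theorem 4

*Eliminating explainable functions.* Make all heads and bodies plain. For each explainable function $f$, introduce an explainable predicate $g_f$ and replace every atom $f(\mathbf t)=u$ by $g_f(\mathbf t,u)$; compare Lifschitz and Yang (2011). Remove $f$ from the list of explainable symbols, and add the rules

$$\begin{aligned}
\exists y\,g_f(\mathbf x,y)&\Leftarrow\top,\\
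\neg g_f(\mathbf x,y)\lor\neg g_f(\mathbf x,z)&\Leftarrow y\ne z,\\
\bot&\Leftarrow\neg g_f(\mathbf x,f(\mathbf x)).
\end{aligned}$$

Call the resulting theory $T_1$. In every model of $T_1$, each $g_f$ is the graph of $f$.

Let $I$ be any interpretation with this property. A variant of $I$ in the sense of $T_1$ obeys the added rules iff it interprets each $g_f$ as the graph of some function. Passing from functions to their graphs is therefore a bijection between the variants obeying $T$ and those obeying $T_1$, under which $I$ corresponds to itself. So the models of $T_1$ are the models of $T$ expanded by these graphs.

*Naming subformulas.* The heads and bodies of $T_1$ are plain. For each of their subformulas $K$, down to the level of literals, take a new explainable predicate. Let $d_K$ be the atom formed from this predicate and the free variables of $K$. Replace each rule $F\Leftarrow G$ by $d_F\Leftarrow d_G$, and add the following *defining rules*.

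- For a rigid literal $K$, add $d_K\Leftarrow K$ and $\neg d_K\Leftarrow\neg K$.
- For a basic literal $K$, add $d_K\leftrightarrow K\Leftarrow\top$.
- For $K=K_1\odot K_2$, where $\odot$ is $\land$ or $\lor$, add $d_K\leftrightarrow(d_{K_1}\odot d_{K_2})\Leftarrow\top$.
- For $K=\forall yM$ or $K=\exists yM$ with free variables $\mathbf x$, let $\odot$ be $\land$ or $\lor$ respectively. Take another explainable predicate $r_K$, and add

$$\begin{aligned}
r_K(\mathbf x,y)\leftrightarrow d_M&\Leftarrow\mathit{first}(y),\\
r_K(\mathbf x,y)\leftrightarrow(r_K(\mathbf x,z)\odot d_M)&\Leftarrow\mathit{next}(z,y),\\
d_K\leftrightarrow r_K(\mathbf x,y)&\Leftarrow\mathit{last}(y).
\end{aligned}$$

Call the resulting theory $T_2$. The bodies of the defining rules are rigid. By induction on $K$, and along the enumeration for $r_K$, every enumerated interpretation of the symbols of $T_1$ has exactly one expansion obeying the defining rules. In this expansion each $d_K$ is equivalent to $K$.

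An enumerated model of $T_2$ must be such an expansion. If $I'$ is the expansion of $I$, then the variants of $I'$ obeying $T_2$ are exactly the expansions of the variants of $I$ obeying $T_1$. Hence $I'$ is a model of $T_2$ iff $I$ is a model of $T_1$.

*Forming the program.* Each head of $T_2$ is quantifier-free and has at most three atoms. Convert it to conjunctive normal form and write one rule for each clause. This does not change which variants obey the theory.

We now have D-rules with quantifier-free bodies and no explainable functions. Their translation using $\mathrm{Tr}_e$ is a quantifier-free program, which has the required property by Theorem 1. All steps take polynomial time. ∎

## 8 Proofs of Impossibility

### 8.1 Proof of Theorem 3

Suppose that $\tau$ is a translation of the kind described, for the explainable predicates $p_1,p_2$. We first show by counting that $\tau$ has little freedom in encoding variants. We then show that program rules cannot test the resulting codes.

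Identify a pair of subsets of a finite set $X$ with a *coloring* of $X$ by the colors $00,01,10,11$. Let $\mathbf 1$ be the constant coloring $11$, and let $\Omega$ be the set of all other colorings.

Let $\mathit{One}$ be the sentence $\forall x(p_1(x)\land p_2(x))$. Take unary predicates $a_1,a_2,b_1,b_2$ that are not explainable, and consider the rules

$$\begin{aligned}
P_a:&\quad \mathit{One}\lor\forall x\big((p_1(x)\leftrightarrow a_1(x))\land(p_2(x)\leftrightarrow a_2(x))\big)\Leftarrow\top,\\
P_b:&\quad \mathit{One}\lor\forall x\big((p_1(x)\leftrightarrow b_1(x))\land(p_2(x)\leftrightarrow b_2(x))\big)\Leftarrow\top,\\
R_k:&\quad \mathit{One}\lor\exists x\,\chi_k(x)\Leftarrow\top.
\end{aligned}$$

Here $k$ ranges over the four colors, and $\chi_k(x)$ says that $(p_1,p_2)$ gives $x$ the color $k$.

We consider only interpretations $I$ with universe $X$ in which $p_1,p_2$ are full and $\widehat p_1,\widehat p_2$ are empty. The interpretations $H\le I$ can then be identified with colorings, and those with $H<I$ with the members of $\Omega$.

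For each of the six rules $R$, any such $I$ is a model of $\{R,\ \mathit{One}\Leftarrow\top\}$. Hence $I\models\tau_0\land\tau[R]$. Consequently, for any set $T$ of these rules,

$$I\not\models T\quad\text{iff}\quad (H,I)\models\tau_0\land\bigwedge_{R\in T}\tau[R]\ \text{ for some }H\in\Omega. \tag{9}$$

Whether $(H,I)$ satisfies $\tau[R_k]$ does not depend on the extents of $a_1,a_2,b_1,b_2$. We simply say that $H$ satisfies $\tau[R_k]$.

**Lemma 7.** *For each finite nonempty $X$ there is a bijection $h:\Omega\to\Omega$ such that, for all $\alpha\in\Omega$,*

(a) *$h(\alpha)$ satisfies $\tau[R_k]$ iff $\alpha$ uses the color $k$;*

(b) *$\alpha$ and $h(\alpha)$ use the same number of colors.*

*Proof.* For $\alpha\in\Omega$, let $\mathcal A(\alpha)$ be the set of $H\in\Omega$ such that $(H,I)\models\tau_0\land\tau[P_a]$ when $(a_1,a_2)$ is interpreted as $\alpha$. This set does not depend on $(b_1,b_2)$. Define $\mathcal B(\beta)$ in the same way from $P_b$.

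The only variant other than $I$ that obeys $P_a$ is $\alpha$, and the only one that obeys $P_b$ is $\beta$. So (9), applied to $\{P_a,P_b\}$, gives

$$\mathcal A(\alpha)\cap\mathcal B(\beta)\ne\emptyset\quad\text{iff}\quad\alpha=\beta. \tag{10}$$

The sets $\mathcal A(\alpha)\cap\mathcal B(\alpha)$ are thus $|\Omega|$ nonempty, pairwise disjoint subsets of $\Omega$. Each is therefore a singleton $\{h(\alpha)\}$, and $h$ is a bijection.

If $h(\beta)\in\mathcal A(\alpha)$, then $\beta=\alpha$ by (10). Hence $\mathcal A(\alpha)=\{h(\alpha)\}$. Now (9), applied to $\{P_a,R_k\}$, gives (a).

Satisfaction is invariant under isomorphisms, so $h(\alpha\circ\pi)=h(\alpha)\circ\pi$ for every permutation $\pi$ of $X$. Since $h$ is injective, $\pi$ fixes $\alpha$ iff it fixes $h(\alpha)$. Taking $\pi$ to be a transposition, we see that two elements have the same color in $\alpha$ iff they have the same color in $h(\alpha)$. This gives (b). ∎

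Choose $m\ge1$ that bounds both the number of free variables and the quantifier depth of $B\to C$, for every rule $\widetilde\forall(B\to C)$ of the four programs $\tau[R_k]$. Let $|X|=4m+2$. Let $H$ give the color $00$ to $2m+1$ elements, the color $11$ to $2m$ elements, and the color $01$ to one element.

By Lemma 7(b), the coloring $h^{-1}(H)$ omits some color $k$. By Lemma 7(a), $H$ does not satisfy $\tau[R_k]$. Since $I\models\tau[R_k]$, there are a rule $\widetilde\forall(B\to C)$ of this program and a tuple $\mathbf d$ of at most $m$ elements such that

$$(H,I)\models B(\mathbf d),\qquad (H,I)\not\models C(\mathbf d).$$

Choose an element of color $00$ outside $\mathbf d$. Let $H'$ be the result of recoloring it $10$, and $H''$ the result of recoloring it $11$. Then $H\le H'\le H''$.

We claim that $(H'',I)\not\models C(\mathbf d)$. With $I$ fixed, satisfaction of $C$ is a first-order property of the coloring, of quantifier depth at most $m$. Indeed, it suffices to replace the atoms $p_i(x)$ in the scope of negation by $\top$, and all atoms $\widehat p_i(x)$ by $\bot$.

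The colorings $H$ and $H''$ agree on $\mathbf d$. For each color, the numbers of elements of that color outside $\mathbf d$ in $H$ and in $H''$ are either equal or both at least $m$. So the duplicator wins the $m$-round Ehrenfeucht–Fraïssé game with $\mathbf d$ fixed, by answering each new element with a new element of the same color. This proves the claim.

By monotonicity, $(H',I)$ satisfies $B(\mathbf d)$ and does not satisfy $C(\mathbf d)$. Hence $H'$ does not satisfy $\tau[R_k]$. But $H'$ uses all four colors, and so does $h^{-1}(H')$ by Lemma 7(b). This contradicts Lemma 7(a). ∎

### 8.2 Proof of Theorem 5

A *walk* in a relation $e$ on $\mathbb N$ is an infinite sequence $n_0,n_1,\dots$ such that $e(n_i,n_{i+1})$ and $n_i\ne n_{i+1}$ for all $i$. Let $\mathit{WF}$ be the set of relations that have no walk.

**Lemma 8.** *Each of the theories in Examples 3 and 4 has a model with universe $\mathbb N$ and a given extent of $e$ iff that extent belongs to $\mathit{WF}$.*

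*Proof.* All bodies are rigid. So a model exists iff exactly one interpretation of the explainable symbol obeys the rules.

In Example 3, the last two rules determine $s$ from the set $N=\{x:\neg s(x,x)\}$, which may be arbitrary. For $x\ne y$, they make $s(x,y)$ true iff $e(x,y)$ and $y\in N$. The first rule then says that every member of $N$ has an $e$-successor in $N$ other than itself. The empty set meets this condition. A nonempty set meeting it exists iff there is a walk.

In Example 4, the identity function obeys the rules. If another function $g$ does, take $n$ with $g(n)\ne n$. The rules imply that $n,g(n),g(g(n)),\dots$ is a walk.

Conversely, suppose that the set $N$ of starting points of walks is nonempty. For $n\in N$, let $g(n)$ be the least $e$-successor of $n$ in $N\setminus\{n\}$. Put $g(n)=n$ elsewhere. This function obeys the rules and is not the identity. ∎

The interpretations of a finite signature with universe $\mathbb N$ form a Polish space. A first-order formula with numerical parameters defines a Borel subset of this space. The next lemma is related to the upper bounds of Eiter and Gottlob (1997) for Herbrand models. See also Zhang and Zhang (2017) on the limits of disjunctive programs over infinite structures.

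**Lemma 9.** *The stable models of an ordinary program $\Pi$ with universe $\mathbb N$ form a Borel set.*

*Proof.* Let $I\models\Pi$. The interpretations $H\le I$ form a compact space. By an *instance* of a rule $\widetilde\forall(B\to C)$ we mean $B\to C$ with numbers assigned to its free variables.

Since $\Pi$ is ordinary, whether $(H,I)$ satisfies an instance depends on only finitely many atoms of $H$. By compactness, $I$ is unstable iff there is an intensional atom $A$ with numerical arguments, true in $I$, such that for every finite set $\Gamma$ of instances

$$\text{some }H\le I\text{ has }H\not\models A\text{ and }(H,I)\models\Gamma. \tag{11}$$

Fix $A$ and $\Gamma$. Consider $A$ together with the finitely many intensional atomic formulas occurring in $\Gamma$ outside negations. Condition (11) holds iff some assignment of truth values to these formulas

- makes $A$ false, and makes true only formulas that are true in $I$;
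- gives equal values to formulas that have the same predicate and the same argument values in $I$;
- satisfies $\Gamma$ when the negated subformulas and the remaining atoms are evaluated in $I$.

This is a finite disjunction of first-order conditions on $I$, so it defines a Borel set. There are countably many choices of $A$ and $\Gamma$, and the lemma follows. ∎

Suppose that a program as in Theorem 5 existed. By Lemmas 8 and 9, $\mathit{WF}$ would be a projection of a Borel set, and hence analytic.

Number the finite sequences of natural numbers. Assign to each tree on $\mathbb N$ the relation that links the number of each of its nodes to the numbers of that node's children. This map is continuous, and the preimage of $\mathit{WF}$ is the set of well-founded trees. That set would then be analytic. It is not, because its complement is a complete analytic set (Kechris 1995, Theorem 27.1). ∎

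## 9 Conclusion

The soundness theorem of Ferraris et al. extends to the whole of first-order causal logic. With nested implications, one new predicate per explainable symbol is enough. Two are enough for logic programs with quantifiers inside rules. Quantifier-free programs suffice over enumerated finite universes, but not in general over infinite ones.

The proof of Theorem 3 depends on modularity. We do not know whether a translation that examines the whole theory at once can always produce a logic program satisfying (1) with no new symbols other than the predicates $\widehat c$.
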